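\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On a short proof of piecewise-concave approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bunin showed that maxima of finitely many concave functions approximate
$\mathcal{C}^2$ functions, univariate Lipschitz functions, and separable
Lipschitz functions uniformly on compact sets. We obtain all three results
from one formula and one chain of inequalities. The argument involves no
derivative or Lipschitz constant, and applies to every uniformly continuous
function on a bounded set.
\end{abstract}

A function $p:\mathbb{R}^n\to\mathbb{R}$ is \emph{piecewise-concave}, in the
sense of Zangwill \cite{Zangwill}, if
\begin{equation}\label{eq:pw}
p(x)=\max_{i=1,\dots,n_p}p_i(x)
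\end{equation}
for finitely many concave functions $p_i:\mathbb{R}^n\to\mathbb{R}$. A
constraint $p\le 0$ splits into the reverse-convex constraints $p_i\le 0$,
which makes such functions useful as approximators in global optimization
\cite{BuninERCP}. With this application in view, Bunin \cite{Bunin} proved
that they come uniformly within any $\epsilon>0$ of each of the following on a
bounded domain $\mathcal{X}$:
\begin{enumerate}
\item a $\mathcal{C}^2$ function of $n$ variables,
\item a Lipschitz function of one variable,
\item a separable Lipschitz function of $n$ variables.
\end{enumerate}
The three proofs use, respectively, a difference-of-convex decomposition, a
detailed study of an envelope of parabolas, and closure of the class
\eqref{eq:pw} under sums.

The simplest earlier route that we know takes the maximum of the cones
$f(y_i)-\kappa\|x-y_i\|$ over a fine set of sample points $y_i$, where $\kappa$
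is a Lipschitz constant of $f$. This is the extension formula of McShane
\cite{McShane} and the sawtooth bound of Piyavskii \cite{Piyavskii} and Shubert
\cite{Shubert}. Its error is estimated, in mirror-image form, by Akian, Gaubert
and Lakhoua \cite[Lemma~17]{AGL}, and it underlies the approximation theorem of
Luo and Fan \cite[Section~4.2.2]{LuoFan}; see also \cite{EF}. This route has
two stages, since the slope must be chosen to keep every cone below $f$ on all
of $\mathcal{X}$. One proves the estimate for Lipschitz functions, and then
reduces other functions to that case. For Class~1 the reduction takes a
gradient bound and the mean value theorem, plus a covering argument if $f$ is
smooth only near a nonconvex $\mathcal{X}$. For continuous functions it takes
the density of the Lipschitz functions, as in \cite[Corollary~4.3]{LuoFan}.

The proof below has one stage and no slope to choose. We \emph{multiply} each
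sample value by a fixed flat-topped cutoff. Maxima of such products are the
max-product operators of Bede and coauthors \cite{BNDD,BCG}, and the cutoff is
the usual trapezoid. What we add is the observation that the trapezoid is
concave if its sides are continued below zero, and that this continuation does
not affect the maximum. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}[Approximation of uniformly continuous functions]\label{thm}
Let $\mathcal{X}\subset\mathbb{R}^n$ be nonempty and bounded, and let
$f:\mathcal{X}\to\mathbb{R}$ be uniformly continuous. For every $\epsilon>0$,
some piecewise-concave $p$ satisfies
\begin{equation}\label{eq:goal}
|f(x)-p(x)|\le\epsilon\qquad\text{for all }x\in\mathcal{X}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $\delta>0$ so that $|f(x)-f(y)|\le\epsilon$ whenever
$x,y\in\mathcal{X}$ and $\|x-y\|\le2\delta$. Cover the bounded set
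$\mathcal{X}$ by finitely many closed balls of radius $\delta$ with centers
$y_1,\dots,y_{n_p}\in\mathcal{X}$. Adding a constant preserves piecewise
concavity, so we may assume that every $f(y_i)$ is positive. Define $p$ by
\eqref{eq:pw} with
\begin{equation}\label{eq:piece}
p_i(x)=f(y_i)\,\min\Bigl\{1,\;2-\frac{\|x-y_i\|}{\delta}\Bigr\}.
\end{equation}
Each $p_i$ is concave, being a positive multiple of a minimum of two concave
functions.

Given $x\in\mathcal{X}$, take $j$ with $\|x-y_j\|\le\delta$ and $k$ with
$p_k(x)=p(x)$. Then $p_k(x)\ge p_j(x)=f(y_j)>0$, which forces
$\|x-y_k\|<2\delta$. Hence
\[
f(x)-\epsilon\;\le\;f(y_j)\;\le\;p(x)\;\le\;f(y_k)\;\le\;f(x)+\epsilon.
\qedhere
\]
\end{proof}

The proof shares one idea with \cite{Bunin}: a piece can be maximal only near
its own sample point. There this is Property~4 in the proof of Theorem~2, and
it is reached by comparing each parabola with its tangents, a sawtooth, and its
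neighbors. Here it is read off from a sign, and values of $f$ at distant points
are never compared. When a Lipschitz constant is given in advance, the cone
estimate is just as short as this proof. The saving over the cone route is that
the reduction to that case disappears, so that the same lines serve all three
classes.

For computation, \eqref{eq:piece} requires only the samples and the radius
$\delta$, whereas the constructions in \cite{Bunin} require a Hessian bound or
a Lipschitz constant. If $f$ happens to be $\kappa$-Lipschitz, the proof
applies with $\epsilon=2\kappa\delta$, whether or not $\kappa$ is known. On an
interval divided into cells of length $\Delta x$, we may take the midpoints as
samples and $\delta=\Delta x/2$. The error is then at most $\kappa\Delta x$,
against the bound $2.5\kappa\Delta x$ obtained in \cite{Bunin} from the same
samples and number of pieces.

Should differentiable pieces be wanted, as they are in \cite{BuninERCP}, one
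may replace the profile $\min\{1,2-t\}$ in \eqref{eq:piece}, where
$t=\|x-y_i\|/\delta$, by $1-(\max\{0,t-1\})^3$. This profile is concave,
nonincreasing, $\mathcal{C}^2$, and constant near $t=0$, so the pieces are
concave and $\mathcal{C}^2$. The rest of the proof is unchanged, because it
uses only that the profile is at most $1$, equals $1$ for $t\le1$, and is
nonpositive for $t\ge2$.

The hypothesis of Theorem~\ref{thm} is also necessary. Real-valued concave
functions on $\mathbb{R}^n$ are continuous, so every $p$ of the form
\eqref{eq:pw} is uniformly continuous on the bounded set $\mathcal{X}$, and
uniform limits inherit this property. The theorem therefore covers every case
in which the approximation is possible. In particular, Class~1 must be read as
including continuity up to the boundary, since $1/x$ on $(0,1)$ admits no
approximation. Such continuity is automatic when $\mathcal{X}$ is closed, as
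the maxima over $\mathcal{X}$ in \cite{Bunin} suggest, or when the function is
$\mathcal{C}^2$ on all of $\mathbb{R}^n$. We can now record the three results
of that paper.

\begin{corollary}[Bunin's Theorems 1 and 2 and Corollary 1]
Let $\mathcal{X}\subset\mathbb{R}^n$ be nonempty and bounded, and let
$f:\mathbb{R}^n\to\mathbb{R}$ be either
\begin{enumerate}
\item[(a)] $\mathcal{C}^2$ on $\mathcal{X}$ and continuous on its closure, or
\item[(b)] Lipschitz on $\mathcal{X}$, as in Classes 2 and 3.
\end{enumerate}
For every $\epsilon>0$, some piecewise-concave $p$ satisfies \eqref{eq:goal}.
\end{corollary}

\begin{proof}
Continuous functions on compact sets and Lipschitz functions are uniformly
continuous, so Theorem~\ref{thm} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGL}
Akian, M., Gaubert, S., Lakhoua, A.: The max-plus finite element method for
solving deterministic optimal control problems: basic properties and
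convergence analysis. SIAM J. Control Optim. \textbf{47}, 817--848 (2008).
Lemma numbered as in arXiv:math/0603619

\bibitem{BCG}
Bede, B., Coroianu, L., Gal, S.G.: Approximation by Max-Product Type
Operators. Springer (2016)

\bibitem{BNDD}
Bede, B., Nobuhara, H., Da\v{n}kov\'a, M., Di Nola, A.: Approximation by
pseudo-linear operators. Fuzzy Sets Syst. \textbf{159}, 804--820 (2008)

\bibitem{BuninERCP}
Bunin, G.A.: Extended reverse-convex programming: an approximate enumeration
approach to global optimization. arXiv:1308.2828 (2013)

\bibitem{Bunin}
Bunin, G.A.: On the piecewise-concave approximations of functions.
arXiv:1403.3882 (2014)

\bibitem{EF}
Enaieh, I., Fercoq, O.: Exploiting subgradient sparsity in max-plus neural
networks. arXiv:2603.04133 (2026)

\bibitem{LuoFan}
Luo, Y., Fan, S.: Min-max-plus neural networks. arXiv:2102.06358 (2021)

\bibitem{McShane}
McShane, E.J.: Extension of range of functions. Bull. Amer. Math. Soc.
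\textbf{40}, 837--842 (1934)

\bibitem{Piyavskii}
Piyavskii, S.A.: An algorithm for finding the absolute extremum of a function.
USSR Comput. Math. Math. Phys. \textbf{12}(4), 57--67 (1972)

\bibitem{Shubert}
Shubert, B.O.: A sequential method seeking the global maximum of a function.
SIAM J. Numer. Anal. \textbf{9}, 379--388 (1972)

\bibitem{Zangwill}
Zangwill, W.I.: The piecewise concave function. Manage. Sci. \textbf{13},
900--912 (1967)

\end{thebibliography}
\end{document}
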